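\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand\E{\mathbb E}
\newcommand\PP{\mathbb P}
\newcommand\R{\mathbb R}
\newcommand\Var{\mathrm{Var}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Ent{\mathrm{Ent}}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{Laplacian Fr\'echet Means of Unlabeled Dense Erd\H{o}s--R\'enyi Graphs\\ Are Quasirandom with Gaussian Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the Fr\'echet mean of a random graph resembles the graph itself. We consider the Erd\H{o}s--R\'enyi graph $G_{n,p}$, with $p\in(0,1)$ fixed, under the Frobenius distance between Laplacians minimized over vertex relabelings. We prove that, as $n\to\infty$, every Fr\'echet mean among simple graphs is quasirandom with density $p$. It also has the Gaussian degree distribution of $G_{n,p}$, and the same extreme degrees up to $O(\sqrt n)$. All three statements fail for labeled graphs. We determine the Fr\'echet variance up to $o(n^{3/2}/\sqrt{\log n})$, and show that an independent copy of $G_{n,p}$ attains it to this precision. Finally, we find a phase transition between the Hamming and Laplacian metrics. If the degrees receive weight $t/\sqrt{n\log n}$ in the squared distance, with $t>0$ fixed, then the centered and scaled degrees of every mean have limiting distribution $N(0,(1-1/t)_+)$.

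\bigskip
\noindent{\it Keywords:} Fr\'echet mean; unlabeled graph; quasirandom graph; graph alignment; rate distortion

\noindent{\it AMS 2020 Subject Classification:} Primary 05C80, 60C05; secondary 60F05, 62R20
\end{abstract}

\section{Introduction}

A \emph{Fr\'echet mean} \cite{Fr} of a random element $X$ of a metric space $(\mathcal X,d)$ is a point at which
\[
f(x)=\E[d^2(x,X)],\qquad x\in\mathcal X,
\]
is smallest. The minimum value is the \emph{Fr\'echet variance}. This is the usual notion of an average for network data \cite{Gin,Kol}. Its value as a summary rests on a basic question: does the mean of a random graph look like a typical realization?

For the Erd\H{o}s--R\'enyi graph $G_{n,p}$ with fixed $p\ne1/2$ and the Hamming distance, the answer is no. A result of Meyer \cite{Me1} shows that the mean is empty or complete. This led Feng, Tang and Hu \cite{FTH} to use the Frobenius distance between Laplacians. They proved that the means are then nearly regular graphs of degree about $np$, and that the distance to a mean is asymptotically normal. The density is now correct, but the degrees of these means have essentially no spread. Moreover, their Fr\'echet function depends only on the degrees, so it cannot distinguish a random regular graph from a power of a cycle. Positive results are known for other metrics. With the resistance distance, the sample mean of a block model recovers the weighted matrix of edge probabilities \cite{Me2}, and means for a spectral pseudometric are studied in \cite{FM}.

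We keep the metric of \cite{FTH} and discard the vertex labels. Means of unlabeled graphs were studied by Kolaczyk et al.\ \cite{Kol}, with a fixed number of vertices and a growing sample; see \cite{MNW} for recent computational work. In this setting there is no closed formula to minimize, because each distance is the value of a quadratic assignment problem.

We show that, for fixed $p\in(0,1)$, discarding the labels changes the answer. \emph{Every} Fr\'echet mean is quasirandom in the sense of Chung, Graham and Wilson \cite{CGW}, so it has the same limiting density of each fixed subgraph as $G_{n,p}$. Its degree distribution agrees with that of $G_{n,p}$ on smooth test functions up to $O(n^{-1/2})$, and its extreme degrees lie at the correct distance from $np$ to leading order. The Fr\'echet variance is
\[
p(1-p)\Big[2n^2-2n^{3/2}\sqrt{3\log n}+\frac{n^{3/2}}{\sqrt{3\log n}}\Big(\log\log n+6+\log\frac34+o(1)\Big)\Big].
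\]
We also determine how much weight the metric must give to degrees for the mean to reproduce their spread. The critical weight is $1/\sqrt{n\log n}$ for every fixed $p$.

The proof views a relabeling as a code with $\log n!$ units of information, which are shared between matching degrees and matching edges. For the Laplacian metric, one quarter goes to the degrees and three quarters go to the edges. A graph with large-scale structure gains less from the second part, and this forces the mean to be quasirandom. The scheme follows the Shannon lower bound, random coding and reverse water-filling of rate distortion theory \cite[Chapter 10]{CT}.

The closest probabilistic result is due to Du, Gong and Huang \cite{DGH}. They found the leading order of the maximal centered overlap of two independent copies of $G_{n,p}$ for $\sqrt{\log n/n}\ll p\ll1$, and our second moment calculation is modeled on theirs. Here the alignment is constrained by the degrees, one of the graphs is arbitrary, and the information must be counted to within $o(n)$ instead of $o(n\log n)$. To reach this precision we use Ehrhard's inequality, following an idea of Paouris and Valettas \cite{PV}; see also Chen \cite{Chen}.

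The following notation is used below. We fix $p\in(0,1)$, take $n$ large, and write
\[
G=G_{n,p},\qquad v=p(1-p),\qquad \sigma^2=nv,\qquad r_n=n^{3/2}/\sqrt{\log n}.
\]
The positive constants $c,C$ do not depend on $n$ and may change between lines. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$. We write $\KL$ for relative entropy, $\Ent$ for differential entropy, $W_2$ for the quadratic Wasserstein distance, and $\nu_x$ for the empirical distribution of the coordinates of $x\in\R^n$. The inequalities of Hoeffding, Bernstein, McDiarmid, Efron--Stein and Pinsker can be found in \cite{BLM}.

Section 2 introduces the metrics and states the structure theorems. Section 3 computes the Fr\'echet variance, together with a stability estimate for the minimizers. Section 4 deduces the structure theorems and describes the distance from $G$ to its means.

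\section{Fr\'echet mean set for unlabeled Erd\H{o}s--R\'enyi graphs}

Let $\mathcal G_n$ be the set of simple graphs on $[n]=\{1,\dots,n\}$. For $H\in\mathcal G_n$, let $A_H$ be its adjacency matrix and $D_i(H)$ the degree of vertex $i$. For $0<\kappa\le1$, put
\[
d_\kappa^2(H,H')=\kappa\sum_{i=1}^n\big(D_i(H)-D_i(H')\big)^2+\|A_H-A_{H'}\|_{\rm F}^2 .
\]
Then $d_1$ is the Frobenius distance between Laplacians, while $d_\kappa^2$ tends to twice the Hamming distance as $\kappa\to0$. For a permutation $\tau$ of $[n]$, let $H^\tau$ be the graph in which $i,j$ are adjacent when $\tau(i),\tau(j)$ are adjacent in $H$. The distance between unlabeled graphs and its Fr\'echet function are
\[
\rho_\kappa(H,H')=\min_\tau d_\kappa\big(H,(H')^\tau\big),\qquad f_\kappa(H)=\E[\rho_\kappa^2(H,G)].
\]
From now on, a Fr\'echet mean is a minimizer of $f_\kappa$ over $\mathcal G_n$.

We regard graphs as vectors indexed by unordered pairs. For such a vector $w$, let $M(w)$ be the symmetric matrix with zero diagonal and entries $w_{ij}$, and let $Bw=M(w)\mathbf 1$ be its vector of row sums. Permutations act by $w^\tau_{ij}=w_{\tau(i)\tau(j)}$, and on $\R^n$ by $x_i^\tau=x_{\tau(i)}$. Define
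\[
\xi_{ij}=(A_G)_{ij}-p,\quad b=B\xi,\qquad h_{ij}=(A_H)_{ij}-p,\quad a=Bh+\mu\mathbf 1,\qquad \mu=\frac{1-2p}{2\kappa}.
\]

\begin{proposition}\label{P:f}
For every $H\in\mathcal G_n$,
\[
f_\kappa(H)=c_0+\E\min_\tau\big[\kappa|a-b^\tau|^2-4\ip h{\xi^\tau}\big],\qquad c_0=2n(n-1)v-n\kappa\mu^2 .
\]
\end{proposition}

\begin{proof}
We have $d_\kappa^2(H,G^\tau)=\kappa|Bh-b^\tau|^2+2|h-\xi^\tau|^2$. Since $h_{ij}^2=v+(1-2p)h_{ij}$,
\begin{equation}\label{hnorm}
2|h|^2=n(n-1)v+(1-2p)\ip{Bh}{\mathbf 1},
\end{equation}
and the same holds for $\xi$. Completing the square gives
\[
d_\kappa^2(H,G^\tau)=c_0+\kappa|a-b^\tau|^2-4\ip h{\xi^\tau}+2(1-2p)\ip b{\mathbf 1}.
\]
The last term has mean zero and does not depend on $\tau$.
\end{proof}

The first term in the minimum favors relabelings that sort the degrees. The second favors having many relabelings to choose from. For the Laplacian metric, this competition has the following outcome.

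\begin{theorem}\label{T:main}
Fix $p\in(0,1)$, let $\kappa=1$, and let $R=R_n$ be any Fr\'echet mean.
\begin{itemize}
\item[(i)] We have
\begin{equation}\label{spec}
\|A_R-\E A_G\|=O\big(n/\sqrt{\log n}\big).
\end{equation}
Consequently, each fixed graph with $k$ vertices and $m$ edges has $(p^m+O(1/\sqrt{\log n}))n^k$ labeled copies in $R$.
\item[(ii)] If $\varphi$ has bounded first and second derivatives and $Z$ is standard normal, then
\[
\frac1n\sum_{i=1}^n\varphi\Big(\frac{D_i(R)-np}{\sigma}\Big)=\E[\varphi(Z)]+O(n^{-1/2}).
\]
\item[(iii)] We have $\max_iD_i(R)=\E[\max_iD_i(G)]+O(\sqrt n)$, and likewise for the minimum degree.
\end{itemize}
\end{theorem}

\begin{remark}
The error in (ii) has the order of the sampling fluctuations of $G$ itself. The expectations in (iii) are $np\pm(1+o(1))\sigma\sqrt{2\log n}$; see \cite[Chapter 3]{Bol}. All three assertions fail for labeled means. By \cite[Theorem 1]{FTH}, their degrees are all $np+O(1)$. If $\lfloor np\rfloor=2k$, then the $k$th power of the $n$-cycle is one of them, and it has two disjoint vertex sets of linear size with no edge between them.
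\end{remark}

We next let $\kappa=\kappa_n$ vary, subject to
\begin{equation}\label{K}
0<\kappa\le1,\qquad \kappa\sqrt{n\log n}\to t\in(0,\infty].
\end{equation}
We call a sequence $R=R_n$ an \emph{asymptotic mean} if $f_\kappa(R)\le\min f_\kappa+o(r_n)$.

\begin{theorem}\label{T:phase}
Fix $p\in(0,1)$ and assume \eqref{K}. Every asymptotic mean $R$, and in particular every Fr\'echet mean, satisfies \eqref{spec}. If $I$ is uniform on $[n]$, then
\[
\frac{D_I(R)-np+\mu}{\sigma}\xrightarrow{D}
\begin{cases}0,&0<t\le1;\\ N(0,1-1/t),&1<t<\infty;\\ N(0,1),&t=\infty.\end{cases}
\]
\end{theorem}

Both theorems are proved in Section 4.

\section{Mean of the squared Frobenius distance}

Assume \eqref{K} for the rest of the paper. Define
\[
\ell=\tfrac34\log n-\tfrac12\log\kappa,\qquad
\delta=\frac{\sigma^2}{\max\{1,\kappa\sqrt{n\ell}\}},\qquad
S=\log n!-\frac n2\log\frac{\sigma^2}\delta,\qquad T=\frac{2vn}{\sqrt S}.
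\]
The number $\delta$ will be the variance of the degree mismatch under the best relabeling, and $S$ the information left for the edges. Note that $\frac34\log n\le\ell\le(1+o(1))\log n$, and that $\ell\sim\log n$ if $t<\infty$. Stirling's formula gives
\begin{equation}\label{par}
S\sim n\ell,\quad nT=\Theta(r_n),\quad \delta\ge v\sqrt{n/\ell},\quad
\frac\delta{\sigma^2}\to\frac1{\max\{1,t\}},\quad
\beta:=\frac{2\kappa\delta}T\to\min\{1,t\}.
\end{equation}

\begin{theorem}\label{T:var}
Fix $p\in(0,1)$ and assume \eqref{K}. Then
\[
\min f_\kappa=V_n+o(r_n),\qquad V_n:=c_0+\kappa n\delta-4vn\sqrt S .
\]
In particular,
\begin{equation}\label{three}
\min f_1=2vn^2-2vn^{3/2}\sqrt{3\log n}+\frac{vn^{3/2}}{\sqrt{3\log n}}\Big(\log\log n+6+\log\frac34+o(1)\Big).
\end{equation}
\end{theorem}

Formula \eqref{three} follows from the first assertion by expanding $\sqrt S$. Indeed, for $\kappa=1$,
\begin{equation}\label{kone}
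\delta=2v\sqrt{\frac n{3\log n}},\qquad
S=\frac34n\log n-\frac n4\Big(\log\log n+4+\log\frac34\Big)+O(\log n).
\end{equation}

We shall use two standard bounds. For every deterministic $w$,
\begin{equation}\label{std}
\E\max_\tau|\ip w{\xi^\tau}|\le C|w|\sqrt{n\log n},\qquad \E\|M(\xi)\|^2\le Cn .
\end{equation}
The first follows from Hoeffding's inequality and a union bound. For the second, see \cite[Section 4.4]{Ver}.

\subsection{Proof of the upper bound in Theorem \ref{T:var}}

We first construct about $e^S$ relabelings that match degrees with mean squared error $\delta$. We then show that one of them matches many edges. Write $\gamma=N(0,\sigma^2)$.

\begin{lemma}\label{L:W}
We have $\E W_2^2(\nu_b,\gamma)=O(n^{1/3}\log n)$. The same bound holds if $b$ is replaced by a vector of independent variables with law $\gamma$.
\end{lemma}

\begin{proof}
For sums of i.i.d.\ centered variables with a finite fourth moment, Rio \cite{Rio} proved that the $W_2$ distance to the normal law of the same variance stays bounded. Hence there are variables $y_i$ with law $\gamma$ and $\E(y_i-b_i)^2=O(1)$, where $y_i$ is a function of $b_i$ and its own auxiliary uniform variable. It suffices to treat $\nu_y$. Each underlying independent variable affects at most two of the $y_i$. Thus, for any bounded $\varphi$, the Hoeffding decomposition gives
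\[
\Var\Big(\sum_i\varphi(y_i)\Big)\le2\sum_i\Var(\varphi(y_i)).
\]
This also holds when the $y_i$ are independent.

Divide $[-\sigma\log n,\sigma\log n]$ into intervals of length at most $n^{1/6}$, and add the two remaining half-lines. This can be done with $K=O(n^{1/3}\log n)$ cells. Let $\nu'$ give each cell the same mass as $\nu_y$ and be proportional to $\gamma$ on each cell. Coupling within cells gives $\E W_2^2(\nu_y,\nu')\le n^{1/3}+o(1)$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
\E\,\KL(\nu'\|\gamma)\le\sum_{\text{cells }J}\frac{\Var(\nu_y(J))}{\gamma(J)}\le\frac{2K}n .
\]
The claim follows from Talagrand's inequality $W_2^2(\nu',\gamma)\le2\sigma^2\KL(\nu'\|\gamma)$ \cite{Tal}.
\end{proof}

\begin{lemma}\label{L:Pi}
There are deterministic vectors $y,z\in\R^n$ and a set $\Pi$ of permutations such that:
\begin{itemize}
\item[(i)] $\max_i|z_i|\le n^{0.55}$, and both $W_2^2(\nu_y,\gamma)$ and $W_2^2(\nu_z,N(0,\sigma^2-\delta))$ are at most $n^{2/5}$;
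\item[(ii)] $e^{S-2n^{2/3}}\le|\Pi|\le e^S$, and $|z-y^\tau|^2\le(1+n^{-1/3})n\delta$ for all $\tau\in\Pi$;
\item[(iii)] for $\tau\in\Pi$ and $1\le j\le n$, at most $\exp\{jS/n+Cj\log(en/j)\}$ members of $\Pi$ differ from $\tau$ in exactly $j$ places.
\end{itemize}
\end{lemma}

\begin{proof}
Under a law $\PP_1$, let $z$ and $y-z$ be independent vectors with i.i.d.\ $N(0,\sigma^2-\delta)$ and $N(0,\delta)$ coordinates, respectively. Let $\PP_0$ be the product of the marginal laws of $z$ and $y$. Then
\[
\frac{d\PP_1}{d\PP_0}=n!\,e^{-S}\exp\Big\{\frac{|y|^2}{2\sigma^2}-\frac{|y-z|^2}{2\delta}\Big\}.
\]
Let $\mathcal A$ be the event $|z-y|^2\le(1+n^{-1/3})n\delta$, and let $K$ count the permutations $\tau$ with $(z,y^\tau)\in\mathcal A$. Both $K$ and $\PP_0$ are invariant under permuting $y$, so $\PP_0(\mathcal A,K\le k)\le k/n!$. With $\PP_1$-probability $1-o(1)$, the event $\mathcal A$ holds and the density above is at most $n!\,e^{-S+n^{2/3}}$. Therefore
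\[
\PP_1\big(K\le e^{S-2n^{2/3}}\big)\le e^{-n^{2/3}}+o(1).
\]
By Lemma \ref{L:W}, scaling and Gaussian tail bounds, (i) holds with probability $1-o(1)$. By binomial tail bounds, so does the event that every unit interval contains at most $C\sqrt n$ coordinates of $y$. Fix $y,z$ with these properties and with $K>e^{S-2n^{2/3}}$. We can then choose $\Pi$ as in (ii).

For (iii), fix $J\subseteq[n]$ of size $j$ and put $\alpha=j/(n\delta)\le1$. Every $\tau'\in\Pi$ satisfies $\alpha\sum_{i\in J}(z_i-y_{\tau'(i)})^2\le2j$. Hence the number of $\tau'\in\Pi$ that agree with $\tau$ outside $J$ is at most
\[
e^{2j}\prod_{i\in J}\sum_{k=1}^ne^{-\alpha(z_i-y_k)^2}\le\big(C\sqrt{n/\alpha}\big)^j=\big(C\sqrt{n\delta}\sqrt{n/j}\big)^j.
\]
Since $n!\ge(n/e)^n$, we have $\sqrt{n\delta}\le e^{1+S/n}$. There are at most $(en/j)^j$ choices of $J$, and (iii) follows.
\end{proof}

Let $\mathrm{fix}(\tau)$ be the number of fixed points of $\tau$.

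\begin{lemma}\label{L:max}
Let $\zeta$ be a deterministic vector with entries in $[-1,1]$ such that
\begin{equation}\label{self}
\big|\ip\zeta{\zeta^\tau}-v\,\mathrm{fix}(\tau)^2/2\big|\le n^{5/3}\quad\text{for all }\tau .
\end{equation}
If $\eta$ has the law of $\xi$, then, uniformly in $\zeta$,
\[
\E\max_{\tau\in\Pi}\ip\eta{\zeta^\tau}\ge vn\sqrt S-o(r_n).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Gaussian replacement.} We apply Lindeberg's method as in \cite{Cha}. With $\alpha=n^{-1/3}$, the function $\alpha^{-1}\log\sum_{\tau\in\Pi}e^{\alpha\ip\eta{\zeta^\tau}}$ is within $\alpha^{-1}\log n!$ of the maximum. Its third derivative in each coordinate is at most $8\alpha^2$ in modulus. Let $g$ be a standard Gaussian vector. Replacing $\eta$ by $\sqrt v\,g$, one coordinate at a time, thus changes the expected maximum by $O(n^{4/3}\log n)$.

Put $Z_\tau=\ip g{\zeta^\tau}/|\zeta|$, $Z_*=\max_{\tau\in\Pi}Z_\tau$ and $u=\sqrt{2S}$. By \eqref{self}, $\sqrt v|\zeta|=(1+O(n^{-1/3}))vn/\sqrt2$. It remains to prove that
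\begin{equation}\label{goal}
\E Z_*\ge u-o(n/u).
\end{equation}

\emph{Step 2: second moment.} Let $K$ count the $\tau\in\Pi$ with $Z_\tau>u$. By Lemma \ref{L:Pi}(ii), $\E K\ge e^{-o(n)}$. If $\tau$ and $\tau'$ agree in $qn$ places, then $\E[Z_\tau Z_{\tau'}]=q^2+O(n^{-1/3})$ by \eqref{self}. Thus
\[
\PP(Z_\tau>u,\ Z_{\tau'}>u)\le\PP(Z_\tau+Z_{\tau'}>2u)\le\exp\Big\{-\frac{2S}{1+q^2}+o(n)\Big\}.
\]
There are at most $e^{2S}$ pairs, so those with $q\le(\log n)^{-2/3}$ contribute at most $e^{o(n)}$ to $\E K^2$. By Lemma \ref{L:Pi}(iii), each larger value of $q$ contributes at most
\[
\exp\Big\{-S\,\frac{q(1-q)^2}{1+q^2}+Cn(1-q)\log\frac e{1-q}+o(n)\Big\},
\]
where the middle term is zero for $q=1$. If $1-q\le(\log n)^{-1/3}$, the middle term is $o(n)$. Otherwise it is $O(n)$, while the first term is at most $-cn(\log n)^{1/3}$. Hence $\E K^2\le e^{o(n)}$, and
\begin{equation}\label{PZ}
\PP(Z_*>u)\ge(\E K)^2/\E K^2\ge e^{-o(n)}.
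\end{equation}

\emph{Step 3: convexity.} Let $\Phi$ be the standard normal distribution function. Since $Z_*$ is a convex function of $g$, Ehrhard's inequality \cite{Ehr} shows that $\Psi(x)=\Phi^{-1}(\PP(Z_*\le x))$ is concave. By \eqref{PZ}, $\Psi(u)\le o(\sqrt n)$. Fix $\varepsilon>0$ and put $\Delta=\varepsilon n/u$. A union bound gives
\[
\PP(Z_*>u+\Delta)\le e^{S-(u+\Delta)^2/2}\le e^{-\varepsilon n},
\]
so $\Psi(u+\Delta)\ge\sqrt{\varepsilon n}$ for large $n$. By concavity,
\[
\Psi(u-\Delta)\le2\Psi(u)-\Psi(u+\Delta)\le-\tfrac12\sqrt{\varepsilon n}.
\]
Thus $Z_*>u-\Delta$ outside an event of probability at most $e^{-\varepsilon n/8}$. On that event, bound $Z_*$ below by one fixed $Z_\tau$. This gives $\E Z_*\ge u-\Delta-o(1)$, which proves \eqref{goal}.
\end{proof}

\begin{proposition}\label{P:up}
Let $H$ be a random graph and let $\eta$ have the law of $\xi$, with $(H,\eta)$ independent of $G$. Suppose that, for $z$ as in Lemma \ref{L:Pi},
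\begin{equation}\label{crit}
\E|a-z|^2=o(n\delta),\qquad \E\max_\tau|\ip{h-\eta}{\xi^\tau}|=o(r_n).
\end{equation}
Then $\E f_\kappa(H)\le V_n+o(r_n)$.
\end{proposition}

\begin{proof}
Choose a permutation $\omega=\omega(G)$ so that $b^\omega$ is ordered like $y$. Then $|b^\omega-y|^2=nW_2^2(\nu_b,\nu_y)$. By Lemmas \ref{L:W} and \ref{L:Pi}(i), this has mean $O(n^{7/5})=o(n\delta)$. Since
\[
|a-(b^\omega)^\tau|\le|a-z|+|z-y^\tau|+|y-b^\omega|,
\]
we obtain $\kappa\,\E\max_{\tau\in\Pi}|a-(b^\omega)^\tau|^2\le\kappa n\delta+o(r_n)$.

The variable $\ip\xi{\xi^\tau}$ has mean $v\,\mathrm{fix}(\tau)^2/2+O(n)$, and one edge changes it by at most $2$. By McDiarmid's inequality and a union bound, $\xi$ satisfies \eqref{self} with probability at least $1-e^{-cn^{4/3}}$. Condition \eqref{self} is invariant under relabeling. On this event we may therefore apply Lemma \ref{L:max} to $\zeta=\xi^\omega$, conditionally on $G$. Off the event, the conditional expectation of $\max_{\tau\in\Pi}\ip\eta{\zeta^\tau}$ is nonnegative. Together with \eqref{crit}, this gives
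\[
\E\max_{\tau\in\Pi}\ip h{(\xi^\omega)^\tau}\ge vn\sqrt S-o(r_n).
\]
Now use the maximizing relabeling in Proposition \ref{P:f}.
\end{proof}

\begin{proof}[Proof of the upper bound]
Let $G'$ be an independent copy of $G$, with centered edge vector $\eta$. We obtain $H$ by correcting the degrees of $G'$ on a small set of pairs.

Split $[n]$ into classes with sizes between $n^{2/3}$ and $2n^{2/3}$. For a vertex $i$ in a class of size $m$, let $N_i$ be its number of neighbors in $G'$ outside that class. With probability at least $1-e^{-cn^{0.1}}$, we have $|N_i-(n-m)p|\le n^{0.55}$ for all $i$. If this fails, put $H=G'$. Otherwise, since $\mu=O(\sqrt{n\log n})$,
\[
k_i:=\lfloor(n-1)p-\mu+z_i\rfloor-N_i=(p+o(1))m .
\]
In each class, increase one $k_i$ by one if this is needed to make the sum even.

These numbers form the degree sequence of a graph on the class. To check the Erd\H{o}s--Gallai conditions, let $k_-$ and $k_+$ be the smallest and largest of them. It is enough that
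\[
jk_+\le j(j-1)+(m-j)\min\{j,k_-\},\qquad 1\le j\le m .
\]
For $j\le k_-$ this says $k_+\le m-1$. For $j>k_-$, the right side minus the left side is at least $mk_--(1+k_-+k_+)^2/4=(v+o(1))m^2>0$.

Place such a graph on each class, and keep the edges of $G'$ between classes. The resulting graph $H$ has $|a_i-z_i|\le1$ for all $i$. Including the exceptional event, $\E|a-z|^2=O(n)$. Also $|h-\eta|^2\le n^{5/3}$, so by \eqref{std} the second expectation in \eqref{crit} is $O(n^{4/3}\sqrt{\log n})$. Proposition \ref{P:up} gives $\min f_\kappa\le V_n+o(r_n)$.
\end{proof}

\subsection{Proof of the lower bound in Theorem \ref{T:var}}

Fix $H\in\mathcal G_n$. Let $G^*$ be a relabeling of $G$ that is closest to $H$ in $d_\kappa$, with ties broken by a fixed rule. Let $\xi^*$ be its centered edge vector and $b^*=B\xi^*$. We smooth the degrees by setting
\[
Y=b^*+sg,\qquad s=n^{1/5},
\]
where $g$ is an independent standard Gaussian vector in $\R^n$. Note that $s^2=o(\delta)$. Define $x,X>0$ by
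\[
\Ent(Y)=\frac n2\log(2\pi e\,x\delta),\qquad \E|Y-a|^2=Xn\delta .
\]
The Gaussian law maximizes entropy for a given second moment, so
\begin{equation}\label{xX}
x\le X,\qquad x\delta\le\E|Y|^2/n\le\sigma^2+s^2 .
\end{equation}
All error terms in this subsection are uniform in $H$. The next lemma says that information spent on degrees is not available for edges.

\begin{lemma}\label{L:ent}
Uniformly over deterministic $u$ with $\max|u_{ij}|\le n^{-0.4}$ and $|Bu|\le n^{0.9}$,
\[
\E\ip u{\xi^*}\le\frac v2|u|^2+S+\frac n2\log x+o(n).
\]
\end{lemma}

\begin{proof}
Let $P$ be the law of $\xi$, let $\Lambda(u)=\log\E e^{\ip u\xi}$, and let $dP_u=e^{\ip u\xi-\Lambda(u)}dP$. Write $\psi_u$ for the density of $B\xi+sg$ when $\xi$ has the product law $P_u$.

\emph{Step 1: a uniform bound on $\psi_u$.} In this step we assume only that $\max|u_{ij}|=O(n^{-0.4})$. Taylor expansion gives
\begin{equation}\label{Lam}
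\Lambda(u)=v|u|^2/2+O(n^{0.8}).
\end{equation}
Under $P_u$, every edge has variance at least some $v'=v-o(1)$. Its characteristic function at $\vartheta$ therefore has modulus at most $e^{-v'(1-\cos\vartheta)}$. By the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{i<j}\big(1-\cos(\vartheta_i+\vartheta_j)\big)
&=\frac12\Big[n^2-\Big(\sum_i\cos\vartheta_i\Big)^2+\Big(\sum_i\sin\vartheta_i\Big)^2\Big]-\sum_i\sin^2\vartheta_i\\
&\ge\frac{n-2}2\sum_i\sin^2\vartheta_i .
\end{align*}
Fourier inversion now yields
\begin{equation}\label{sup}
\sup\psi_u\le\Big(\frac1{2\pi}\int_\R e^{-s^2\vartheta^2/2-v'(n-2)(\sin^2\vartheta)/2}\,d\vartheta\Big)^n=(2\pi\sigma^2)^{-n/2}e^{o(n)}.
\end{equation}
Here the range $|\vartheta|>1$ contributes $O(e^{-s^2/2})$ to the integral, and Laplace's method applies on $[-1,1]$.

\emph{Step 2: tilting.} Let $y\in\R^n$ satisfy $\max|y_i|\le n^{0.55}$. Put $\alpha=y/\sigma^2$ and $u'_{ij}=u_{ij}+\alpha_i+\alpha_j$. Completing the square in the Gaussian kernel gives
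\[
\psi_u(y)=\exp\big\{-\ip\alpha y+s^2|\alpha|^2/2+\Lambda(u')-\Lambda(u)\big\}\,\psi_{u'}(y-s^2\alpha).
\]
Step 1 applies to $u'$. Moreover $|\alpha|=O(n^{0.05})$, and
\[
|u'|^2-|u|^2=2\ip{Bu}\alpha+(n-2)|\alpha|^2+\ip\alpha{\mathbf 1}^2 .
\]
It follows from \eqref{Lam} and \eqref{sup} that
\[
\log\psi_u(y)\le-\frac n2\log(2\pi\sigma^2)-\frac{|y|^2}{2\sigma^2}+\frac{v\ip y{\mathbf 1}^2}{2\sigma^4}+o(n).
\]
Symmetric functions of $Y$ have the same law as those of $b+sg$. Hence $\E|Y|^2\sim n\sigma^2$ and $\E\ip Y{\mathbf 1}^2=O(n^2)$. The event $\max|Y_i|>n^{0.55}$ has probability at most $e^{-cn^{0.1}}$ and contributes $o(1)$ to $\E|Y|^2$. Using \eqref{sup} on that event, we get
\begin{equation}\label{cross}
\E\log\psi_u(Y)\le-\frac n2\log(2\pi e\sigma^2)+o(n).
\end{equation}

\emph{Step 3: counting information.} Let $Q$ be the law of $\xi^*$. An isomorphism class has at most $n!$ members, all equally likely under $P$, so $Q\le n!\,P$. Therefore
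\[
\log n!\ge\KL(Q\|P)=\KL(Q\|P_u)+\E\ip u{\xi^*}-\Lambda(u).
\]
By the data processing inequality and \eqref{cross},
\[
\KL(Q\|P_u)\ge-\Ent(Y)-\E\log\psi_u(Y)\ge\frac n2\log\frac{\sigma^2}{x\delta}-o(n).
\]
Combining these two bounds with \eqref{Lam} proves the lemma.
\end{proof}

\begin{proposition}\label{P:low}
Suppose that $f_\kappa(H)\le c_0$. Then
\begin{equation}\label{stab1}
f_\kappa(H)-V_n\ge\frac{nT}2\Big[\beta(X-x)+\frac12(x-1-\log x)\Big]-o(r_n).
\end{equation}
If $M(h)$ has an eigenvalue $\lambda$ with $|\lambda|\ge n/\sqrt{\log n}$, then also
\begin{equation}\label{stab2}
f_\kappa(H)-V_n\ge\frac{4v}T\lambda^2-C|\lambda|\sqrt n-o(r_n).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{P:f}, \eqref{std} and the hypothesis, $\kappa\E|a-b^*|^2\le Cn^{3/2}\sqrt{\log n}$. Since $1/\kappa=O(\sqrt{n\log n})$ and $\E|b^*|^2\le n^2$, we get $|a|=O(n\sqrt{\log n})$. Together with \eqref{hnorm}, this gives
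\begin{equation}\label{apri}
|Bh|=O(n\sqrt{\log n}),\qquad |h|^2=vn^2/2+O(n^{3/2}\sqrt{\log n}).
\end{equation}

To prove \eqref{stab1}, set $w=0$ and $\lambda=0$ below. To prove \eqref{stab2}, let $\chi$ be a unit eigenvector for $\lambda$ and set $w_{ij}=\lambda\chi_i\chi_j$. The eigenvalue equation gives $|\chi_i|\le\sqrt n/|\lambda|$ and $\lambda\ip\chi{\mathbf 1}=\ip\chi{Bh}$. Hence $|w_{ij}|\le\sqrt{\log n}$ and $|Bw|\le|Bh|+|\lambda|$, where $|\lambda|\le n$. Also $\ip hw=\lambda^2/2$ and $|w|^2\le\lambda^2/2$. In both cases, therefore,
\begin{equation}\label{spike}
|h-w|^2\le|h|^2-\lambda^2/2,\qquad \E\ip w{\xi^*}\le\tfrac12|\lambda|\,\E\|M(\xi)\|\le C|\lambda|\sqrt n .
\end{equation}

The vector $u=4(h-w)/T$ satisfies the hypotheses of Lemma \ref{L:ent}. Multiplying the conclusion by $T$ gives
\[
4\E\ip{h-w}{\xi^*}\le\frac{8v}T|h-w|^2+TS+\frac{nT}2\log x+o(r_n).
\]
Here $TS=2vn\sqrt S$, and $8v|h|^2/T=2vn\sqrt S+O(n\log n)$ by \eqref{apri}. Furthermore, $\kappa\E|a-b^*|^2=\kappa n\delta X-o(r_n)$. Proposition \ref{P:f} and \eqref{spike} now give
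\[
f_\kappa(H)-V_n\ge\frac{nT}2\big[\beta(X-1)-\log x\big]+\frac{4v}T\lambda^2-C|\lambda|\sqrt n-o(r_n).
\]
The bracket equals $\beta(X-x)+(x-1-\log x)-(1-\beta)(x-1)$, and its first two terms are nonnegative. Both assertions thus follow from
\[
(1-\beta)(x-1)\le\tfrac12(x-1-\log x)+o(1),
\]
which we now verify. If $t\ge1$, then $\beta\to1$. The left side is then $o(1)$ for $x\le10$, while $x-1-\log x\ge(x-1)/2$ for $x>10$. If $t<1$, then $\beta<1$ and $\delta=\sigma^2$ for large $n$. In that case $x\le1+o(1)$ by \eqref{xX}, and the left side is at most $o(1)$.
\end{proof}

\begin{proof}[Proof of the lower bound]
By \eqref{par}, $(c_0-V_n)/r_n\to\infty$. The upper bound therefore shows that every asymptotic mean has $f_\kappa\le c_0$ for large $n$. Applying \eqref{stab1} to a minimizer gives $\min f_\kappa\ge V_n-o(r_n)$, and Theorem \ref{T:var} is proved.
\end{proof}

\section{Quasirandomness and asymptotic normality}

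This section proves Theorems \ref{T:main} and \ref{T:phase}, along with the following description of the distance to a mean.

\begin{theorem}\label{T:dist}
Fix $p\in(0,1)$ and let $\kappa=1$. Let $R$ be any Fr\'echet mean, let $F_n=\rho_1(R,G)$, and let $G^*$ be a relabeling of $G$ closest to $R$, chosen by any fixed rule.
\begin{itemize}
\item[(i)] We have $\Var(F_n)=O(\sqrt{n/\log n})$ and
\[
F_n=\sqrt{2v}\,n-\sqrt{\tfrac32vn\log n}+\sqrt{\frac{vn}{24\log n}}\Big(\log\log n+6+\log\frac34+o_{\PP}(1)\Big).
\]
\item[(ii)] If $I$ is uniform on $[n]$ and independent of $G$, then
\[
\Big(\frac{\log n}n\Big)^{1/4}\big(D_I(G^*)-D_I(R)\big)\xrightarrow{D}N\big(0,2v/\sqrt3\big).
\]
\item[(iii)] If $G'$ is an independent copy of $G$, then $\E[\rho_1^2(G',G)]=\E[F_n^2]+o(r_n)$.
\end{itemize}
\end{theorem}

By (iii) and Markov's inequality, $f_1(G')=\min f_1+o_{\PP}(r_n)$. Thus a typical realization attains all the terms displayed in \eqref{three}.

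\subsection{Proof of Theorem \ref{T:phase}}

Apply Proposition \ref{P:low} to $H=R$. By Theorem \ref{T:var}, the left sides of \eqref{stab1} and \eqref{stab2} are $o(r_n)$. Since $T=\Theta(\sqrt{n/\log n})$, inequality \eqref{stab2} forces every eigenvalue of $M(h)=A_R-\E A_G$ to be $O(n/\sqrt{\log n})$. This is \eqref{spec}.

Since $\beta$ has a positive limit, \eqref{stab1} forces $x\to1$ and $X\to1$. Consequently
\begin{equation}\label{mse}
\E|a-b^*|^2\sim n\delta ,
\end{equation}
and the relative entropy of $Y$ with respect to $\bigotimes_iN(a_i,\delta)$ is
\[
\frac n2(X-1-\log x)=o(n).
\]
Relative entropy with respect to a product law is at least the sum of the marginal relative entropies. Let $I$ be uniform on $[n]$ and $Z$ standard normal, independent of each other and of $Y$. Pinsker's inequality gives
\begin{equation}\label{TV}
d_{\rm TV}\big((I,Y_I),\ (I,a_I+\sqrt\delta Z)\big)\to0 .
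\end{equation}

Relabeling does not change the degree of a uniformly chosen vertex in law. Hence $b_I^*$ is a centered binomial variable, and $Y_I/\sigma\xrightarrow{D}N(0,1)$. By \eqref{TV}, for every real $\vartheta$,
\[
\E\big[e^{\mathrm i\vartheta a_I/\sigma}\big]\,e^{-\vartheta^2\delta/(2\sigma^2)}\to e^{-\vartheta^2/2}.
\]
Since $\delta/\sigma^2\to1/\max\{1,t\}$ and $a_I=D_I(R)-(n-1)p+\mu$, L\'evy's continuity theorem completes the proof. \qed

\subsection{Proof of Theorem \ref{T:main}}

The bound \eqref{spec} is contained in Theorem \ref{T:phase}. It shows that the cut distance from $R$ to the constant $p$ is $O(1/\sqrt{\log n})$. By the counting lemma \cite[Section 10.5]{Lov}, the density of a fixed subgraph is Lipschitz in this distance. This proves (i).

For (ii) and (iii) we use exact minimality. In a Euclidean orbit space, a Fr\'echet mean is the average of the aligned data \cite[Theorem 2.1]{MNW}. The following is a discrete counterpart.

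\begin{lemma}\label{L:three}
Let $\kappa=1$, let $R$ be a Fr\'echet mean, and put $\varepsilon_i=D_i(R)-\E D_i(G^*)$. For large $n$, we have $|\varepsilon_i|\le3$ for all $i$.
\end{lemma}

\begin{proof}
For every $H$,
\[
\E d_1^2(H,G^*)\ge f_1(H)\ge f_1(R)=\E d_1^2(R,G^*).
\]
Deleting an edge $ij$ from $R$ increases the last expectation by at most $4-2(\varepsilon_i+\varepsilon_j)$. Adding a missing edge increases it by at most $4+2(\varepsilon_i+\varepsilon_j)$. Thus $\varepsilon_i+\varepsilon_j\le2$ on edges and $\varepsilon_i+\varepsilon_j\ge-2$ on non-edges.

It follows that $U_+=\{i:\varepsilon_i>1\}$ is an independent set and $U_-=\{i:\varepsilon_i<-1\}$ is a clique. Testing \eqref{spec} on their indicator vectors shows that both have size $o(n)$. If $\varepsilon_i>3$, then all neighbors of $i$ lie in $U_-$, so $D_i(R)=o(n)$. This is impossible, because $D_i(R)>\E\min_jD_j(G)=(p-o(1))n$. If $\varepsilon_i<-3$, then all non-neighbors of $i$ lie in $U_+$, so $D_i(R)=n-o(n)$. This contradicts $D_i(R)<\E\max_jD_j(G)=(p+o(1))n$.
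\end{proof}

\begin{proof}[Proof of (ii)]
Expand $\varphi$ around $(D_i(R)-np)/\sigma$ and take expectations. By Lemma \ref{L:three}, \eqref{mse} and \eqref{kone},
\[
\frac1n\sum_i\Big|\E\varphi\Big(\frac{D_i(G^*)-np}\sigma\Big)-\varphi\Big(\frac{D_i(R)-np}\sigma\Big)\Big|
\le\frac{3\sup|\varphi'|}\sigma+\frac{C\delta\sup|\varphi''|}{\sigma^2}=O(n^{-1/2}).
\]
The average over $i$ of the expectations on the left equals $\E\varphi((D_1(G)-np)/\sigma)$. By the bound of Rio used in Lemma \ref{L:W}, this is $\E\varphi(Z)+O(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of (iii)]
Let $i$ have maximum degree in $R$, and put $k=\lfloor\E\max_jD_j(G)-D_i(R)\rfloor$. By Lemma \ref{L:three}, $k\ge-3$ and $k=o(n)$. Suppose that $k>0$.

Obtain $G^{**}$ from $G^*$ by exchanging the label $i$ with that of a vertex of maximum degree in $G^*$. By the rearrangement inequality, the degree part of the squared distance to $R$ does not increase. The adjacency part increases by at most $4n$. Hence $\E d_1^2(R,G^{**})\le f_1(R)+4n$. At most one label other than $i$ is affected, so
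\[
\sum_{j\ne i}|\E D_j(G^{**})-\E D_j(G^*)|\le n .
\]

Now add $k$ edges at $i$ to $R$, and consider the change in the expected squared distance to $G^{**}$. The degree term at $i$ decreases by at least $k^2$. By Lemma \ref{L:three} and the last display, the degree terms at the new neighbors increase by at most $7k+2n$ in total. The adjacency part increases by at most $2k$. Minimality of $R$ gives $k^2\le9k+6n$, so $k=O(\sqrt n)$.

The complement of $R$ is a Fr\'echet mean of $G_{n,1-p}$, which gives the statement for the minimum degree.
\end{proof}

\subsection{Proof of Theorem \ref{T:dist}}

\begin{proof}[Proof of (i) and (ii)]
Suppose that one pair of $G$ is flipped and the relabeling is kept. If the pair has labels $i,j$ in $G^*$, then the squared distance increases by at most
\[
2|D_i(G^*)-D_i(R)|+2|D_j(G^*)-D_j(R)|+4 .
\]
This also bounds the increase of $F_n^2$. The one-sided Efron--Stein inequality and \eqref{mse} give $\Var(F_n^2)=O(n^2\delta)$. Therefore
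\[
\Var(F_n)\le\E\big(F_n-\sqrt{\E F_n^2}\big)^2\le\frac{\Var(F_n^2)}{\E F_n^2}=O(\delta).
\]
Taking the square root in \eqref{three} now proves (i). By \eqref{TV}, $(Y_I-a_I)/\sqrt\delta\xrightarrow{D}N(0,1)$. Since $s=o(\sqrt\delta)$ and $\mu=O(1)$, part (ii) follows from \eqref{kone}.
\end{proof}

For (iii), we need to separate the edges of a random graph from its degrees.

\begin{lemma}\label{L:dec}
There is a pair $(\xi',\eta)$, independent of $G$, such that $\xi'$ and $\eta$ each have the law of $\xi$, the vector $\eta$ is independent of $B\xi'$, and
\[
\E\max_\tau|\ip{\xi'-\eta}{\xi^\tau}|=o(r_n).
\]
\end{lemma}

\begin{proof}
Split $[n]$ into groups with sizes between $m$ and $2m$, where $m=\lfloor n^{1/5}\rfloor$. On pairs inside groups, take $\eta$ independent of $\xi'$. These pairs contribute at most $nm$ to the maximum. The pairs between two distinct groups form a rectangular array, which we call a block. Different blocks will be coupled independently.

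Let $U$ be a block of $\xi'$. Its row and column sums take at most $(2m+1)^{4m}$ values jointly, so their mutual information with $U$ is $O(m\log m)$. Marton's inequality \cite{Mar} states that any law $Q$ can be coupled with a product law $P$ on $k$ coordinates with expected Hamming distance at most $\sqrt{k\,\KL(Q\|P)/2}$. Apply it conditionally on the row and column sums. This gives an array $U'$ with the law of $U$, independent of those sums, such that
\[
\E|U-U'|^2=O(m^{3/2}\sqrt{\log m}).
\]
Next apply the same uniformly random row and column permutations to $U$ and $U'$, which preserves these properties. Use $U'$ as the block of $\eta$. The vector $B\xi'$ is determined by the row and column sums of the blocks and by the pairs inside groups. Hence $\eta$ is independent of it.

The array $U-U'$ is centered, and its covariance operator commutes with row and column permutations. Under these permutations, the arrays with zero row and column sums form an irreducible subspace of multiplicity one. The covariance is therefore scalar on this subspace, and comparing traces shows that the scalar is $O(\sqrt{\log m/m})$. On the orthogonal complement, the covariance has norm at most $4v\le1$.

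That complement is spanned by the arrays that are constant along rows or along columns. Let $\Gamma$ be the orthogonal projection of $\R^n$ onto the vectors that are constant on groups. The components of the blocks of $\xi^\tau$ in the complements have total squared norm at most
\[
\|M(\xi^\tau)\Gamma\|_{\rm F}^2\le(n/m)\|M(\xi)\|^2 .
\]
Given $G$, the block part of $\ip{\xi'-\eta}{\xi^\tau}$ is thus a sum of independent centered variables bounded by $4m^2$. Its variance is at most
\[
\Sigma=Cn^2\sqrt{\log m/m}+(n/m)\|M(\xi)\|^2 .
\]
By Bernstein's inequality, a union bound over $\tau$, and \eqref{std}, its expected maximum modulus is at most
\[
C\big(\sqrt{\E[\Sigma]\,n\log n}+m^2n\log n\big)=O(n^{29/20}\log n)=o(r_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (iii)]
Let $G'$ have the centered edge vector $\xi'$ of Lemma \ref{L:dec}. Choose a permutation $\omega$, as a function of $B\xi'$, so that $(B\xi')^\omega$ is ordered like the vector $z$ of Lemma \ref{L:Pi}. Put $H=(G')^\omega$. Since $\omega$ is independent of $\eta$, the vector $\eta^\omega$ has the law of $\xi$. By Lemma \ref{L:dec}, the pair $(H,\eta^\omega)$ satisfies the second condition in \eqref{crit}.

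For $\kappa=1$, we have $W_2^2(\gamma,N(0,\sigma^2-\delta))\le\delta^2/\sigma^2=o(\delta)$. Lemmas \ref{L:W} and \ref{L:Pi}(i) therefore give
\[
\E|a-z|^2\le2n\mu^2+2n\,\E W_2^2(\nu_{B\xi'},\nu_z)=o(n\delta).
\]
By Proposition \ref{P:up}, $\E\rho_1^2(G',G)=\E f_1(H)\le V_n+o(r_n)$. Since $\E f_1(H)\ge\min f_1=\E F_n^2$, Theorem \ref{T:var} completes the proof.
\end{proof}

\begin{remark}
For labeled graphs, the distance to a mean is about $\sqrt{3v}\,n$ and has Gaussian fluctuations of order $\sqrt n$ \cite[Proposition 3 and Theorem 3]{FTH}. By Theorem \ref{T:dist}(i), discarding the labels reduces the fluctuations to $O_{\PP}((n/\log n)^{1/4})$. We have not determined their exact order or their limiting distribution. The proofs also require $p$ to be fixed, and we make no claim about sparse graphs.
\end{remark}

\end{document}
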